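\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\spc}{\mathrm{sp}}

\begin{document}

\title[Eigenvalue formulae for the Cauchy estimator]{Eigenvalue formulae for the maximum likelihood estimator of the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every sample of $n\ge3$ distinct points, we express the joint maximum likelihood estimate of the Cauchy location and scale through the largest eigenvalue, and its eigenvector, of an explicit real symmetric matrix of order $(n-1)(n-2)/2$. A formula of the same kind holds for the spherical Cauchy distribution in every dimension. We then consider location and scatter for the $d$-variate Student distribution with fixed $\nu\ge1$ degrees of freedom, at sample sizes for which the estimate is unique. The estimate can be obtained for almost every sample by finitely many arithmetic operations, radicals and symmetric eigendecompositions if and only if $d=1$, or $n\le d+2$, or $\nu=1$ and $n=d+3$. Finally, the Cauchy location estimates of rational samples, with ties allowed, are exactly the eigenvalues of rational symmetric matrices.
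\end{abstract}

\maketitle

\section{Introduction}

Much of the appeal of Gaussian models comes from the fact that their estimators can be written down. Often this does not mean a formula in radicals. Principal components and canonical correlations are eigenvectors and eigenvalues of symmetric matrices built from the data. They are not solvable by radicals in general, yet they are regarded as explicit. The Cauchy and Student distributions are the usual replacements for the Gaussian when there are outliers, and their maximum likelihood estimators are normally described only through equations to be solved by iteration.

The Cauchy location--scale likelihood has a unique maximizer for $n\ge3$ distinct observations \cite{Copas,Gabrielsen}. Ferguson \cite{Ferguson} found formulae for $n=3,4$, and McCullagh \cite{McCullagh} explained them by M\"obius invariance. Okamura and Otobe \cite{OO} constructed a polynomial of degree at most $(n-1)(n-2)$ having the estimate as a root. They proved that there is no formula in radicals for $n=5,6,7$, and conjectured the same for all $n\ge5$. For the Cauchy distribution on the sphere, Kato and McCullagh \cite{KM} gave formulae for $n\le3$ and left larger samples open. Since unsolvability by radicals does not distinguish these estimators from principal components, it remains to ask whether they are explicit in the sense of multivariate analysis. This paper answers that question.

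In Section \ref{sec:line} we show that the answer on the line is positive for every $n\ge3$. For distinct $x_1,\dots,x_n$, the estimate $\hat\sigma$ of the scale satisfies
\begin{equation}\label{eq:intro}
\frac1{4\hat\sigma^2}=\max_T\Biggl\{\frac2{n-2}\sum_{j}\Bigl(\sum_{k\ne j}\frac{T_{jk}}{x_j-x_k}\Bigr)^2-\sum_{j\ne k}\Bigl(\frac{T_{jk}}{x_j-x_k}\Bigr)^2\Biggr\},
\end{equation}
where $T$ runs over the real antisymmetric matrices with zero row sums and $\sum T_{jk}^2=1$. The estimate of the location is a weighted mean of the sample, with weights linear in the maximizer. In Section \ref{sec:sphere} we obtain such a formula for weighted samples on spheres of all dimensions, that is, for the conformal barycenter of a finitely supported probability measure whose atoms have mass less than $1/2$.

Any root of a polynomial is an eigenvalue of a companion matrix, so the content of these formulae lies in the symmetry. Section \ref{sec:multi} shows how restrictive this is. For the $d$-variate Student distribution with fixed $\nu\ge1$ and unknown location and scatter, we determine all $(d,\nu,n)$ for which radicals and symmetric eigendecompositions suffice for almost every sample. For the multivariate Cauchy distribution, where $\nu=1$ and $n\ge d+2$, they suffice exactly when $d=1$ or $n\le d+3$. In Section \ref{sec:values} we prove a converse to \eqref{eq:intro}: every eigenvalue of a rational symmetric matrix is the Cauchy location estimate of some rational sample, if ties are allowed. These results concern exact representations. Our matrices are large, and we do not claim that they are faster to use than iterative schemes.

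The key idea for the positive results is that the likelihood equations become linear when products of functions of several observations are taken as the unknowns. This was suggested by the Bethe ansatz for the Gaudin model, in which critical points of products of powers give eigenvectors \cite{RV}. For products of positive powers of real linear forms, Varchenko \cite{Varchenko} showed that all critical points are real, and Kummer and Vinzant \cite{KV} explained this by a definite determinantal representation. The Cauchy likelihood also has a quadratic factor with an exponent of the opposite sign, and its matrix turns out to have exactly one positive eigenvalue. A further hint was the observation in \cite[Remark 3.5]{OO} that the extraneous roots of the polynomial there are real. The use of Galois theory against algorithms made of radicals and singular value decompositions is due to Nist\'er, Hartley and Stew\'enius \cite{NHS}.

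\section{The likelihood equation as an eigenvalue problem}\label{sec:line}

Let $x_1,\dots,x_n$, $n\ge3$, be distinct real numbers. Following \cite{McCullagh}, we write the Cauchy density as $\sigma/(\pi|x-\theta|^2)$, where $\theta=\mu+i\sigma$ and $\sigma>0$. The maximum likelihood estimate $\hat\theta=\hat\mu+i\hat\sigma$ is the unique solution in the upper half plane of
\begin{equation}\label{eq:lik}
\sum_{j=1}^n\zeta_j=0,\qquad \zeta_j:=\frac{x_j-\theta}{x_j-\overline\theta};
\end{equation}
see \cite[Corollary 2.8 and Theorem 3.2]{OO}.

Let $\mathcal A$ be the space of real antisymmetric $n\times n$ matrices with zero row sums, with the inner product $\langle T,T'\rangle=\sum T_{jk}T'_{jk}$. Its dimension is $(n-1)(n-2)/2$. For $T\in\mathcal A$ put
\[
B_{jk}(T):=\frac{T_{jk}}{x_j-x_k}\quad(j\ne k),\qquad r_j(T):=\sum_{k\ne j}B_{jk}(T).
\]
Define a symmetric operator $\mathcal M$ on $\mathcal A$ by
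\[
\langle\mathcal MT,T'\rangle:=\frac2{n-2}\sum_jr_j(T)r_j(T')-\sum_{j\ne k}B_{jk}(T)B_{jk}(T').
\]
Sums over $j\ne k$ are over ordered pairs.

\begin{Thm}\label{thm:line}
The operator $\mathcal M$ has exactly one positive eigenvalue, counted with multiplicity, and this eigenvalue is $1/(4\hat\sigma^2)$. If $T$ is a corresponding eigenvector, then
\[
\hat\mu=\frac{\sum_jr_j(T)\,x_j}{\sum_jr_j(T)}.
\]
\end{Thm}

\begin{proof}
Take $\theta=\hat\theta$ and write $\zeta_j=a_j+ib_j$ and $1-\zeta_j\overline{\zeta_k}=S_{jk}-iT_{jk}$, with $a,b,S,T$ real. By \eqref{eq:lik}, $T\in\mathcal A$, and $S$ has zero diagonal and row sums $n$. For $j\ne k$ we have
\[
2i\sigma\,\frac{1-\zeta_j\overline{\zeta_k}}{x_j-x_k}=\frac{4\sigma^2}{(x_j-\overline\theta)(x_k-\theta)}=(\zeta_j-1)(\overline{\zeta_k}-1).
\]
The real and imaginary parts of this identity are
\begin{equation}\label{eq:reim}
2\sigma B_{jk}=2-S_{jk}-a_j-a_k,\qquad \frac{2\sigma S_{jk}}{x_j-x_k}=T_{jk}-b_j+b_k.
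\end{equation}
Summing the first equation over $k\ne j$ gives $2\sigma r_j=(n-2)(1-a_j)$. Hence
\[
r_j=\frac{(n-2)\sigma}{|x_j-\theta|^2}>0,\qquad \frac{r_j+r_k}{n-2}-B_{jk}=\frac{S_{jk}}{2\sigma}.
\]
In particular $T\ne0$. For every $T'\in\mathcal A$, the second equation in \eqref{eq:reim} now yields
\[
\langle\mathcal MT,T'\rangle=\sum_{j\ne k}\frac{S_{jk}}{2\sigma}\,\frac{T'_{jk}}{x_j-x_k}=\frac1{4\sigma^2}\sum_{j\ne k}(T_{jk}-b_j+b_k)T'_{jk}=\frac{\langle T,T'\rangle}{4\sigma^2}.
\]
Thus $T$ is an eigenvector with eigenvalue $1/(4\sigma^2)$. The imaginary part of \eqref{eq:lik} says that $\sum r_j(x_j-\mu)=0$, which is the formula for $\hat\mu$.

Next let $T\in\mathcal A$ be any element with $\sum r_j=0$. Then $\sum_{j\ne k}(r_j+r_k)^2=2(n-2)\sum r_j^2$, and by the Cauchy--Schwarz inequality,
\[
\Bigl(2\sum_jr_j^2\Bigr)^2=\Bigl(\sum_{j\ne k}B_{jk}(r_j+r_k)\Bigr)^2\le2(n-2)\sum_jr_j^2\sum_{j\ne k}B_{jk}^2.
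\]
So $\langle\mathcal MT,T\rangle\le0$ on a hyperplane, and $\mathcal M$ has at most one positive eigenvalue.
\end{proof}

\begin{remark}
The iteration of \cite{OO} uses the map $q(z)=z-nh(z)/h'(z)$, where $h(z)=\prod(x_j-z)$, and $\{\hat\theta,\overline{\hat\theta}\}$ is a cycle of $q$ of period two. The first half of the proof applies to any such cycle $\{z,z'\}\subset\C$, with $1/\zeta_j$ in place of $\overline{\zeta_j}$. It shows that $-(z-z')^{-2}$ is an eigenvalue of $\mathcal M$.
\end{remark}

\section{The spherical Cauchy case}\label{sec:sphere}

Stereographic projection carries the Cauchy family on the $d$-dimensional sphere to the family on $\R^d$ with density proportional to $(\sigma/(|x-\mu|^2+\sigma^2))^d$, and it carries maximum likelihood estimates to maximum likelihood estimates \cite{KM}. The case $d=1$ covers the circular Cauchy distribution. We allow weights, and so we maximize
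\begin{equation}\label{eq:weighted}
\sum_{j=1}^nw_j\log\frac{\sigma}{|x_j-\mu|^2+\sigma^2}
\end{equation}
over $\mu\in\R^d$ and $\sigma>0$. Here the points $x_j\in\R^d$ are distinct, $0<w_j<1/2$ and $\sum w_j=1$, so that $n\ge3$. Under these assumptions \eqref{eq:weighted} has exactly one stationary point $(\hat\mu,\hat\sigma)$, and it is the maximizer. It is the conformal barycenter of Douady and Earle; see \cite{DE,CS}.

\subsection{Construction of the matrix}
Let $G_{jk}:=2|x_j-x_k|^2$. For a nonempty $I\subset\{1,\dots,n\}$, let $\Delta_I$ be the determinant of the principal submatrix $G_I$. For $i\in I$, let $c_{I,i}$ be the determinant of $G_I$ with column $i$ replaced by ones. We write $w_I:=\prod_{i\in I}w_i$, and similarly for other vectors.

The matrix $G$ is the Gram matrix of the vectors $\tilde x_j=(1,x_j,|x_j|^2)$ for a quadratic form of signature $(1,d+1)$. Call $I$ \emph{independent} if the $\tilde x_i$, $i\in I$, are linearly independent. All sets with at most three elements are independent. If $I$ is dependent, a nonzero vector annihilates both $G_I$ and the column of ones, so $\Delta_I=c_{I,i}=0$. If $I$ is independent and $|I|\ge2$, the span of the $\tilde x_i$ contains a positive vector $\tilde x_i+\tilde x_j$. The span then has signature $(1,|I|-1)$, and
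\[
m_I:=(-1)^{|I|-1}w_I\Delta_I>0.
\]

Let $V_0$ and $V_1$ be the Euclidean spaces with coordinates indexed by the independent sets with at least two elements, of even and odd cardinality respectively. Define $K:V_0\to V_1$ by
\[
K_{JI}:=\frac{w_{I\cup J}\,c_{I\cup J,k}}{\sqrt{m_Im_J}}\quad\text{if the symmetric difference of $I$ and $J$ is }\{k\},
\]
and $K_{JI}:=0$ otherwise. Define $N:V_0\to\R^n$ by $(N\psi)_i:=\sum_{j\ne i}\sqrt{w_iw_j}\,\psi_{\{i,j\}}$. Since $n\ge3$, $N^\top$ is injective. Let $U$ be the orthogonal projection of $V_0$ onto $\ker N$, and put
\[
g:=N^\top(NN^\top)^{-1}w,\qquad L:=\frac{gg^\top}{1-|g|^2}-U.
\]
The proof below shows that $|g|<1$.

\subsection{The eigenvalue formula}

\begin{Thm}\label{thm:sphere}
The symmetric matrix $KLK^\top$ has exactly one positive eigenvalue, counted with multiplicity, and this eigenvalue is $1/(4\hat\sigma^2)$. If $\psi$ is a corresponding eigenvector and $p:=(NN^\top)^{-1}N(L+\mathrm{Id})K^\top\psi$, then
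\[
\hat\mu=\frac{\sum_jw_jp_jx_j}{\sum_jw_jp_j}.
\]
\end{Thm}

\begin{proof}
Put $p_j:=\hat\sigma/(|x_j-\hat\mu|^2+\hat\sigma^2)$ and $s:=1/(2\hat\sigma)$. The likelihood equations are $\sum w_jp_j(x_j-\hat\mu)=0$ and $\sum w_jp_j=s$. They give $\sum w_jp_j|x_j-\hat\mu|^2=\hat\sigma/2$, and hence
\begin{equation}\label{eq:scaling}
\sum_kG_{ik}w_kp_k=2s|x_i-\hat\mu|^2+\hat\sigma=\frac1{p_i}.
\end{equation}
By Cramer's rule, $\sum_{i\in I}c_{I,i}G_{ik}=\Delta_I$ for $k\in I$. For $k\notin I$, the expansion of a bordered determinant shows that this sum is $\Delta_I-c_{I\cup\{k\},k}$. Multiplying \eqref{eq:scaling} by $c_{I,i}\,p_I$ and summing over $i\in I$, we obtain
\begin{equation}\label{eq:ladder}
s\Delta_Ip_I=\sum_{i\in I}c_{I,i}\,p_{I\setminus\{i\}}+\sum_{k\notin I}w_k\,c_{I\cup\{k\},k}\,p_{I\cup\{k\}}.
\end{equation}

Let $\psi^0\in V_0$ and $\psi^1\in V_1$ have the coordinates $\sqrt{m_I}\,p_I>0$. Multiply \eqref{eq:ladder} by $w_I/\sqrt{m_I}$, and use $\Delta_{\{i,j\}}=-G_{ij}^2$ and $c_{\{i,j\},i}=-G_{ij}$ for the terms that involve one-element sets. Together with \eqref{eq:scaling}, this gives
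\begin{equation}\label{eq:system}
N\psi^0=w,\qquad s\psi^0=N^\top p-K^\top\psi^1,\qquad s\psi^1=K\psi^0.
\end{equation}
The first equation says that $\psi^0=g+U\psi^0$, an orthogonal sum. Take the inner product of the second with $\psi^0$. Since $\langle p,w\rangle=s$, we get $|\psi^0|^2+|\psi^1|^2=1$, and so $|g|<1$. Taking the inner product with $g$ instead, and applying $U$, we get
\[
s(1-|g|^2)=g^\top K^\top\psi^1,\qquad sU\psi^0=-UK^\top\psi^1.
\]
Therefore $s\psi^0=LK^\top\psi^1$. By \eqref{eq:system}, $KLK^\top\psi^1=s^2\psi^1$ and $N^\top p=(L+\mathrm{Id})K^\top\psi^1$. Finally, $KLK^\top$ is a matrix of rank at most one minus a positive semidefinite matrix, so it has at most one positive eigenvalue.
\end{proof}

Relations like \eqref{eq:ladder}, with Gram determinants as coefficients, occur in Aomoto's work \cite{Aomoto} on integrals attached to a quadric and hyperplanes.

An algebraic number is \emph{totally real} if all its conjugates are real.

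\begin{Cor}\label{cor:real}
If the $x_j$ and $w_j$ are rational, then $\hat\sigma^2$ is totally real and the coordinates of $\hat\mu$ belong to $\Q(\hat\sigma^2)$.
\end{Cor}

\begin{proof}
In the coordinates $\psi_I/\sqrt{m_I}$, the maps $K$, $K^\top$, $N$, $N^\top$, and hence $L$, have rational matrices. So $1/(4\hat\sigma^2)$ is a simple eigenvalue of a rational matrix with real spectrum, and it has an eigenvector over $\Q(\hat\sigma^2)$.
\end{proof}

\section{Closed-form formulae for the multivariate Cauchy and Student distributions}\label{sec:multi}

Fix $\nu\ge1$. The $d$-variate Student density with location $\mu$ and scatter $\Sigma$ is proportional to
\[
(\det\Sigma)^{-1/2}\bigl(\nu+(x-\mu)^\top\Sigma^{-1}(x-\mu)\bigr)^{-(\nu+d)/2}.
\]
We assume that $n\ge d+1$, and that $n\ge d+2$ if $\nu=1$. For a sample in general position, the likelihood then has a unique maximizer $(\hat\mu,\hat\Sigma)$ \cite{KT,KTV,AMR}.

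\begin{Def}\label{def:sp}
For a field $F\subset\R$, let $F^{\spc}$ be the smallest subfield of $\R$ that contains $F$ and is closed under taking real roots of positive elements and eigenvalues of symmetric matrices. An estimator has a \emph{spectral closed form} if there is a countable field $F_0\subset\R$ such that, for Lebesgue almost every sample $x$, all entries of the estimate belong to $F_0(x)^{\spc}$.
\end{Def}

This allows fixed real constants, arbitrary case distinctions, and any finite number of Cholesky, QR, singular value and Hermitian eigendecompositions of any sizes. It also includes the formulae in complex radicals considered in \cite{OO}. Indeed, if $S$ is the cyclic shift of order $m$ with one entry multiplied by $e^{i\phi}$, then $2\cos(\phi/m)$ is an eigenvalue of $S+S^*$. It follows that $F^{\spc}(i)$ is closed under all radicals.

\begin{Thm}\label{thm:class}
The estimator $(\hat\mu,\hat\Sigma)$ has a spectral closed form if and only if one of the following holds:
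\[
\text{(i) }\ d=1;\qquad\text{(ii) }\ n\le d+2;\qquad\text{(iii) }\ \nu=1\text{ and }n=d+3.
\]
\end{Thm}

\subsection{The likelihood equations in terms of weights}
Let $y_1,\dots,y_m$ span $\R^p$, and let $\lambda_j:=\lambda(y_j)$ for a nonzero linear form $\lambda$. For $u\in(0,\infty)^m$, let $P$ be the orthogonal projection of $\R^m$ onto the column space of the matrix with rows $\sqrt{u_j}\,y_j^\top$. Let $Q$ be the orthogonal projection onto the vector $(\sqrt{u_j}\,\lambda_j)_j$. Given numbers $\omega_j$ with sum $p+\nu-1$, consider the equations
\begin{equation}\label{eq:lev}
P_{jj}+(\nu-1)Q_{jj}=\omega_j,\qquad1\le j\le m.
\end{equation}
They are rational in $u$ and $y$, and invariant under scaling of $u$. They say that $u$ is a stationary point of
\[
\Psi(u):=\log\det\sum_ju_jy_jy_j^\top+(\nu-1)\log\sum_ju_j\lambda_j^2-\sum_j\omega_j\log u_j.
\]
For $\nu=1$ this is the function used by Barthe \cite{Barthe}. In the variables $\log u_j$, the Hessian of $\Psi$ is the nonnegative form
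\[
h\mapsto\sum_{j<k}\bigl(P_{jk}^2+(\nu-1)Q_{jk}^2\bigr)(h_j-h_k)^2.
\]
Call a solution of \eqref{eq:lev} \emph{regular} if the pairs $\{j,k\}$ with a nonzero coefficient in this form make a connected graph. By convexity, a regular solution is the only solution up to scaling. After fixing $u_1$, the implicit function theorem applies at such a solution. Note that if the $y_j$ are nonzero and the graph is disconnected, then the $y_j$ split into two families that span complementary nonzero subspaces.

For a sample in general position, put
\[
w:=\frac{\nu+d}n,\qquad D_j:=(x_j-\hat\mu)^\top\hat\Sigma^{-1}(x_j-\hat\mu),\qquad u_j:=\frac w{\nu+D_j}.
\]
The likelihood equations are $\sum u_j(x_j-\hat\mu)=0$ and $\hat\Sigma=\sum u_j(x_j-\hat\mu)(x_j-\hat\mu)^\top$. They imply $\sum u_jD_j=d$, and so $\sum u_j=1$, as in \cite{KTV}. Take $y_j=(1,x_j)$ and let $\lambda$ be the first coordinate. Then $P_{jj}=u_j(1+D_j)$ and $Q_{jj}=u_j$, so $u$ solves \eqref{eq:lev} with all $\omega_j=w$. Given the sample, $u$ and $(\hat\mu,\hat\Sigma)$ are rational functions of each other.

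\subsection{The cases with a formula}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:class}]
Let $d=1$. For $\nu=1$ apply Theorem \ref{thm:line}. For $\nu>1$ put $\sigma^2=\nu\Sigma$ and $\theta=\mu+i\sigma$. Up to a constant, the log-likelihood divided by $n\nu$ is
\[
\frac{\nu+1}{2n\nu}\sum_j\log\frac\sigma{|x_j-\theta|^2}+\frac{\nu-1}{2\nu}\log\sigma.
\]
As a function of $-1/\theta$, this is \eqref{eq:weighted} for the points $-1/x_1,\dots,-1/x_n,0$, again up to a constant. All weights are less than $1/2$, so Theorem \ref{thm:sphere} applies.

If $n=d+1$, then $P=\mathrm{Id}$ and $u_j=1/n$. If $n>d+1$, take a matrix whose columns form a basis of the linear relations among the $y_j$, and let $c_j\in\R^{n-d-1}$ be its rows (the Gale dual). The matrix with rows $c_j^\top/\sqrt{u_j}$ has column space $\ker P$, so
\begin{equation}\label{eq:gale}
1-P_{jj}=u_j^{-1}c_j^\top\Bigl(\sum_ku_k^{-1}c_kc_k^\top\Bigr)^{-1}c_j.
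\end{equation}

Let $n=d+2$. If $\nu=1$, then $u_j$ is proportional to $c_j^2$. If $\nu>1$, the numbers $(\nu-1)u_j$ and $1-P_{jj}$ have difference $\alpha:=(\nu-2)/n$. By \eqref{eq:gale}, their product is $z^2c_j^2/4$ for some $z>0$ independent of $j$. Adding all $2n$ numbers gives $\sum_j(\alpha^2+z^2c_j^2)^{1/2}=\nu$. Thus $\nu$ is an eigenvalue of the Kronecker sum $H_0+zH_1$ of the matrices $\bigl(\begin{smallmatrix}\alpha&zc_j\\zc_j&-\alpha\end{smallmatrix}\bigr)$. The diagonal matrix $\nu-H_0$ is positive definite, since $n|\alpha|<\nu$. Hence $1/z$ is an eigenvalue of the symmetric matrix $(\nu-H_0)^{-1/2}H_1(\nu-H_0)^{-1/2}$, and $2(\nu-1)u_j=\alpha+(\alpha^2+z^2c_j^2)^{1/2}$.

Let $n=d+3$ and $\nu=1$. By general position, the $c_j\in\R^2$ are pairwise independent. In a suitable basis, $c_j=t_j(1,x_j')$ with distinct $x'_j$. The left side of \eqref{eq:gale} is $2/n$, so $(t_j^2/u_j)_j$ is a regular solution of \eqref{eq:lev} for the univariate Cauchy sample $x'$. Theorem \ref{thm:line} therefore determines it up to scaling.
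\end{proof}

\subsection{A quintic equation in the case of $d=2$}
In the remaining cases we will find a quintic with exactly three real roots inside the likelihood equations. We begin with a small weighted configuration. Let $m=5$ if $\nu>1$, and $m=6$ if $\nu=1$. Call $\omega_1,\dots,\omega_m>0$ \emph{admissible} if
\[
\sum_j\omega_j=\nu+2,\qquad\omega_1=\omega_2<\frac{\nu+1}2,\qquad\omega_3=\omega_4<\frac{\nu+1}2,\qquad\omega_j<\nu\quad(j\ge5).
\]
For $\tau,\xi>0$, take the first $m$ of the vectors
\begin{equation}\label{eq:base}
y_1,y_2=(1,0,\pm1),\quad y_3,y_4=(0,1,\pm\sqrt\tau),\quad y_5=(1,\xi,0),\quad y_6=(-\xi,1,0),
\end{equation}
and let $\lambda(y):=\langle y,y_5\rangle$.

Fix admissible weights. Put $\rho:=1/\nu$, $W_1:=2\rho\omega_1$, $W_2:=2\rho\omega_3$ and $W_3:=\rho\omega_5$. Put $W_4:=\omega_6$ if $\nu=1$, and $W_4:=1-\rho$ otherwise. Then $\sum W_j=2+\rho$, $W_1,W_2\in(0,1+\rho)$ and $W_3,W_4\in(0,1)$. Consequently the numbers $\beta:=W_1-W_2$, $e:=W_3-W_4$ and $\kappa:=1-W_3-W_4$ satisfy
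\begin{equation}\label{eq:ineq}
|\beta|+|\kappa|<1+\rho,\qquad|e|+|\kappa|<1.
\end{equation}
Write $\xi=\tan(\phi/2)$, $\chi:=\cot\phi$ and $e':=e/\sin\phi$, and define
\[
E(v,\eta):=2v+\eta(v^2+1-\kappa^2)+(1-\eta^2)(\chi v+e')\bigl(\eta(\chi v+e')+2\chi\bigr).
\]
We relate $v$ and $\eta$ by
\begin{equation}\label{eq:mob}
v=\beta+\rho\,\frac{\tau(1+\eta)-(1-\eta)}{\tau(1+\eta)+1-\eta},\quad\text{that is,}\quad\tau=\frac{1-\eta}{1+\eta}\cdot\frac{\rho+v-\beta}{\rho-v+\beta}.
\end{equation}
With this substitution, $\Phi(\eta):=(\tau(1+\eta)+1-\eta)^2E(v,\eta)$ is a polynomial in $\eta$ of degree at most five.

\begin{Lem}\label{lem:base}
For the configuration \eqref{eq:base}, the system \eqref{eq:lev} has a regular solution $u$, and $\eta=(u_3-u_1)/(u_3+u_1)$ is a root of $\Phi$.
\end{Lem}

\begin{proof}
Let $z_1=(1,0)$, $z_2=(0,1)$, $z_3=(1,\xi)$ and $z_4=(-\xi,1)$. For $U\in(0,\infty)^4$ put
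\[
\Psi_0(U):=\rho\log(U_1+\tau U_2)+\log\det\sum_{j=1}^4U_jz_jz_j^\top-\sum_{j=1}^4W_j\log U_j.
\]
This function is invariant under scaling. By \eqref{eq:ineq}, there is $t_0\in(0,1)$ such that all entries of $W':=(W_1-\rho t_0,W_2-\rho(1-t_0),W_3,W_4)$ lie in $(0,1)$. Their sum is $2$. By the Cauchy--Binet formula,
\[
\Psi_0(U)\ge\max_{j<k}\log(U_jU_k)-\sum_jW_j'\log U_j-\text{const}.
\]
The right side tends to infinity with $\max U_j/\min U_j$, so $\Psi_0$ has a minimizer $U$. We normalize it by $U_1=1-\eta$ and $U_2=1+\eta$.

Let $u$ consist of the first $m$ entries of $(U_1/2,U_1/2,U_2/2,U_2/2,U_3,U_4)$. If $\nu=1$, then $\Psi=\Psi_0+\text{const}$ on vectors of this form. If $\nu>1$, then
\[
\det\sum_{j\le4}U_jz_jz_j^\top=\det\sum_{j\le3}U_jz_jz_j^\top+U_4\sum_{j\le5}u_j\lambda_j^2,
\]
and so $\min_{U_4}\Psi_0=\rho\Psi+\text{const}$. In both cases $\Psi$ is invariant under the permutation $(12)(34)$, and $u$ minimizes $\Psi$ among the fixed points of this permutation. Hence $u$ is stationary. For $\nu>1$ it is regular because no $\lambda_j$ vanishes. For $\nu=1$ it is regular because no two of the $y_j$ are parallel and no five lie in a plane.

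Put $A:=(\sum U_jz_jz_j^\top)^{-1}$ and $t:=U_1/(U_1+\tau U_2)$. Stationarity of $\Psi_0$ says that
\[
a:=U_1A_{11}=W_1-\rho t,\qquad b:=U_2A_{22}=W_2-\rho(1-t),
\]
and $U_jz_j^\top Az_j=W_j$ for $j=3,4$. So $a+b=1+\kappa$, and $v:=a-b$ satisfies \eqref{eq:mob}. The reflection $R=\bigl(\begin{smallmatrix}\cos\phi&\sin\phi\\\sin\phi&-\cos\phi\end{smallmatrix}\bigr)$ fixes $z_3$ and reverses $z_4$. Let
\[
Z:=A^{-1}-\operatorname{diag}(U_1,U_2)=U_3z_3z_3^\top+U_4z_4z_4^\top.
\]
Then $e=\operatorname{tr}(RZA)=-v\cos\phi-2A_{12}\sin\phi$, so $-2A_{12}=\chi v+e'$. Since $Z$ commutes with $R$, we have $Z_{11}-Z_{22}=2\chi Z_{12}$, which means
\[
A_{22}-A_{11}+2\eta\det A+2\chi A_{12}=0.
\]
Multiplying by $-2(1-\eta^2)$ and inserting the entries of $A$ gives $E(v,\eta)=0$.
\end{proof}

\begin{Lem}\label{lem:quintic}
Let $F_0\subset\R$ be a countable field containing $\nu$ and the $\omega_j$. There are $\tau,\xi>0$ such that $\Phi$ is an irreducible quintic over $F_0(\sqrt\tau,\xi)$ with exactly three real roots.
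\end{Lem}

\begin{proof}
\emph{Step 1: three real roots.} By \eqref{eq:ineq}, for all $\tau,\xi>0$,
\begin{equation}\label{eq:ends}
\Phi(1)=4\tau^2\bigl((1+\rho+\beta)^2-\kappa^2\bigr)>0,\qquad\Phi(-1)=-4\bigl((1+\rho-\beta)^2-\kappa^2\bigr)<0.
\end{equation}
The coefficient of $\eta^5$ is $-\bigl((\tau-1)(\chi\beta+e')+(\tau+1)\chi\rho\bigr)^2$. It is negative when $\tau,\xi$ are algebraically independent over $F_0$. In that case $\Phi$ has a root in each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$.

\emph{Step 2: irreducibility.} Regard $\tau,\xi$ as indeterminates and put $X:=1+\chi^2(1-\eta^2)$. Then
\[
E=\eta Xv^2+2\bigl(X+\chi e'\eta(1-\eta^2)\bigr)v+\eta(1-\kappa^2)+e'(1-\eta^2)(\eta e'+2\chi).
\]
The discriminant in $v$ lies in the factorial ring $\C[\xi^{\pm1},\eta]$. At $\xi=1$ it is four times
\[
1-(1-\kappa^2+e^2)\eta^2+e^2\eta^4.
\]
If this were a square, it would be $(1\pm e\eta^2)^2$. Then $(1\pm e)^2=\kappa^2$, contrary to \eqref{eq:ineq}. So $E$ is an irreducible quadratic in $v$ over $\C(\xi,\eta)$. Since $v$ is a M\"obius function of $\tau$, $\Phi$ is an irreducible quadratic in $\tau$ over the same field.

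Suppose that $\Phi$ has a nonconstant factor in $\C(\xi)[\eta]$, and let $\eta_0$ be a root of it. By \eqref{eq:ends}, $\eta_0\ne\pm1$, so all three coefficients of $E$ vanish at $\eta_0$. The first two force $\eta_0\ne0$, $X=0$ and $e=0$. The third is then $\eta_0(1-\kappa^2)\ne0$, a contradiction. By Gauss' lemma, $\Phi$ is irreducible over $\C(\tau,\xi)$. Hence it is irreducible over $F_0(\tau,\xi)$ for real $\tau,\xi$ that are algebraically independent over $F_0$. An irreducible quintic stays irreducible over a quadratic extension.

\emph{Step 3: nonreal roots.} It suffices to find a nonreal root for one pair $(\tau,\xi)$. Such a root persists for nearby pairs, and the algebraically independent pairs are dense. Take $\xi=1$, so that $E=2v+\eta(v^2+1-\kappa^2)+e^2\eta(1-\eta^2)$. For real $v$ we can write
\[
E(v,\eta)=(\eta-\gamma(v))E_1(v,\eta),\qquad E_1(v,\pm1)>0,
\]
with $\gamma$ and $E_1$ real analytic. This is clear if $e=0$. If $e\ne0$, put $h:=|e|^{-1/2}>1$. Then
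\[
\pm E(v,\pm h)=h\bigl((v\pm1/h)^2+(1-|e|)^2-\kappa^2\bigr)>0.
\]
So the cubic $E(v,\cdot)$, whose leading coefficient is negative, has one root in each of $(-\infty,-h)$, $(-h,h)$ and $(h,\infty)$. We let $\gamma(v)$ be the middle one.

Insert $\eta=\gamma(v)$ into the expression for $\tau$ in \eqref{eq:mob}. Since $\pm E(v,\pm1)=(v\pm1)^2-\kappa^2$, the result is
\[
\Theta(v)=\frac{E_1(v,-1)}{E_1(v,1)}\cdot\frac{\bigl((v+1)^2-\kappa^2\bigr)(v-\beta+\rho)}{\bigl((v-1)^2-\kappa^2\bigr)(\beta+\rho-v)}.
\]
By \eqref{eq:ineq}, the zeros $v_1\le v_2\le v_3$ of the numerator lie to the left of all zeros of the denominator. Near $[v_1,v_3]$, therefore, $\Theta$ is $\prod(v-v_j)$ times a positive analytic function. Let $v_0$ maximize $\Theta$ on $[v_1,v_2]$. Then $\Theta(v_0)\ge0$, and $v_0$ is a local maximum or a triple zero. In either case, for $\tau$ slightly larger than $\Theta(v_0)$, the equation $\Theta(v)=\tau$ has a nonreal solution $v$ near $v_0$. Then $\gamma(v)$ is a root of $\Phi$, and it is nonreal by \eqref{eq:mob}.
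\end{proof}

\subsection{Passing to equal weights and higher dimensions}
From now on we assume that (i)--(iii) of Theorem \ref{thm:class} all fail. Thus $d\ge2$ and $n\ge d+3$, with $n\ge d+4$ if $\nu=1$. Recall that $w=(\nu+d)/n$. We will replace each vector $y_j$ in \eqref{eq:base} by a block of $k_j$ vectors that uses $r_j$ new coordinates, in the manner of a $2$-sum of matroids.

\begin{Lem}\label{lem:arith}
There are integers $0\le r_j<k_j$, $1\le j\le m$, such that $\sum k_j=n$, $\sum r_j=d-2$, and the numbers $\omega_j:=k_jw-r_j$ are admissible.
\end{Lem}

\begin{proof}
We always take $(k_2,r_2)=(k_1,r_1)$ and $(k_4,r_4)=(k_3,r_3)$, and define $(k_m,r_m)$ by the two prescribed sums. Then $\sum\omega_j=\nu+2$.

Let $\nu=1$. Replacing $d$ by $n-d-2$ and $r_j$ by $k_j-1-r_j$ changes $w$ to $1-w$ and $\omega_j$ to $1-\omega_j$. So we may assume $w\le1/2$. Let $K$ be the largest integer with $Kw<1$, and $N$ the least integer with $Nw>2$. Then $5\le N\le2K+3\le5K$, so $N=2k_1+2k_3+k_5$ for some $k_1,k_3,k_5\in\{1,\dots,K\}$. Take $r_1=\dots=r_5=0$. Then $\omega_6=3-Nw\in(0,1)$, $r_6=d-2$ and $k_6=(r_6+\omega_6)/w>r_6$.

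Let $\nu>1$. The condition $0<\omega_5<\nu$ now means $1<\omega_1+\omega_3<1+\nu/2$. Suppose first that $w<(\nu+2)/4$. Let $K\ge2$ be the least integer with $Kw>1$, and take $k_1=1$, $k_3=K-1$, $r_1=r_3=0$. If $K=2$, then $\omega_1=\omega_3=w$ satisfy the conditions, and $k_5=n-4>d-2=r_5$. If $K>2$, then $w\le1/2$, $\omega_3\le1$ and $1<\omega_1+\omega_3\le3/2$. In this case $k_5=(r_5+\omega_5)/w>r_5=d-2$.

Suppose finally that $w\ge(\nu+2)/4$. Since $w\le(\nu+d)/(d+3)$, we get $(2-\nu)(d-1)\ge4$. So $\nu<2$, and $w':=1-w$ satisfies $0<w'\le(2-\nu)/4<1/4$. Let $K$ be the least integer with $Kw'>1-\nu/2$. Then $K\ge3$ and $Kw'<3/4$. Take $k_1=1$, $k_3=K-1$ and $r_j=k_j-1$ for $j\le4$. For these $j$ we have $\omega_j=1-k_jw'\in(0,1)$, and $\omega_1+\omega_3=2-Kw'$ is in the required range. Moreover $k_5-r_5=n-d-2\ge1$ and $\omega_5=\nu-2+2Kw'\le2w'$. Hence $r_5w'=(k_5-r_5)w-\omega_5\ge w-2w'>0$.
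\end{proof}

\begin{Lem}\label{lem:block}
Let $0\le r<k$ be integers with $\omega:=kw-r>0$. There are a unit vector $a\in\R^k$ and an orthogonal projection $\Pi$ of rank $r$ such that $\Pi a=0$ and $\omega a_l^2+\Pi_{ll}=w$ for all $l$. They can be chosen so that at most one $a_l$ vanishes, and none does if $w\ge1$.
\end{Lem}

\begin{proof}
If $k$ or $r$ is even, take $a$ constant and take a real circulant projection $\Pi$ of rank $r$ with $\Pi a=0$. Suppose that both are odd, so that $r\le k-2$. On the first $k-1$ coordinates, let $f_0$ be the constant unit vector, $f_1$ the alternating unit vector, and $\Pi'$ a circulant projection of rank $r-1$ that annihilates both. Let $f_2$ be the last coordinate vector.

If $w<1$, take $a=f_0$ and $\Pi=\Pi'+bb^\top$, where $b=\sqrt{1-w}\,f_1+\sqrt w\,f_2$. If $w\ge1$, then $\omega>w$, and we take $a=\sqrt{1-w/\omega}\,f_0+\sqrt{w/\omega}\,f_2$ and $\Pi=\Pi'+f_1f_1^\top$. In both cases the last diagonal entry of $\omega aa^\top+\Pi$ is $w$, the others are equal to each other, and the trace is $kw$.
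\end{proof}

Write $\R^n=\bigoplus_j\R^{k_j}$ as in Lemma \ref{lem:arith}, and choose $a^{(j)}$ and $\Pi^{(j)}$ in each block by Lemma \ref{lem:block}. Let $\iota:\R^m\to\R^n$ be the isometry that sends the $j$th coordinate vector to $a^{(j)}$. We define an $n\times(d+1)$ matrix $Y^0$ as follows. Its first three columns are the images under $\iota$ of the columns of the $m\times3$ matrix with rows \eqref{eq:base}. Its other $d-2$ columns are fixed bases of the ranges of the $\Pi^{(j)}$. The form $\lambda$ acts on the first three coordinates as before.

\begin{Lem}\label{lem:big}
Let $u^0\in\R^n$ be equal on the $j$th block to the number $u_j$ of Lemma \ref{lem:base}. Then $u^0$ is a regular solution of \eqref{eq:lev} for the rows of $Y^0$, with all right sides equal to $w$.
\end{Lem}

\begin{proof}
Let $P,Q$ be the projections for \eqref{eq:base}. Since $u^0$ is constant on blocks, the projections for $Y^0$ are $P^0=\iota P\iota^\top+\sum_j\Pi^{(j)}$ and $Q^0=\iota Q\iota^\top$. For $l$ in block $j$, this gives $P^0_{ll}+(\nu-1)Q^0_{ll}=\omega_j(a^{(j)}_l)^2+\Pi^{(j)}_{ll}=w$.

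Suppose that $j,j'$ are adjacent in the graph of $u$. Then $l$ in block $j$ and $l'$ in block $j'$ are adjacent whenever $a^{(j)}_la^{(j')}_{l'}\ne0$. So all indices with $a^{(j)}_l\ne0$ lie in one component. If $a^{(j)}_l=0$, then $P^0_{ll}=w\in(0,1)$, so $P^0_{ll'}\ne0$ for some $l'\ne l$. This $l'$ is in the same block, and hence in that component.
\end{proof}

\subsection{The cases without a formula}
The matrix $Y^0$ is special, while Definition \ref{def:sp} ignores null sets. We therefore need an obstruction in the style of \cite{NHS} that survives perturbation.

\begin{Lem}\label{lem:galois}
Let $F\subset\R$ be a field, and let $f(\epsilon)$ be a convergent real power series that is algebraic over $F(\epsilon)$. Suppose that $f(0)$ is a root of an irreducible quintic over $F$ with exactly three real roots. Then $f(\epsilon_1)\notin F(\epsilon_1)^{\spc}$ for every sufficiently small $\epsilon_1>0$ that is transcendental over $F$.
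\end{Lem}

\begin{proof}
Let $\Omega$ be the Galois closure of $F(\epsilon,f)/F(\epsilon)$ in the algebraically closed field of convergent complex Puiseux series. Let $\mathcal D\subset\Gal(\Omega/F(\epsilon))$ be the decomposition group of the valuation given by the order at $\epsilon=0$. Conjugation of the coefficients is an element $c\in\mathcal D$. The residue field of $\Omega$ is a Galois extension of $F$ containing $f(0)$, and $\mathcal D$ maps onto its Galois group. The Galois group of the quintic is $S_5$, because it is transitive and contains a transposition. We obtain a surjection $\mathcal D\to S_5$ that sends $c$ to a transposition.

Choose $H$ minimal among the subgroups of $\mathcal D$ that are normalized by $c$ and have image $A_5$. The commutator subgroups $[H,H]$ and $[H,\langle c\rangle]$ lie in $H$ and have both properties. Hence both equal $H$. Also, $H$ does not fix $f$, because $A_5$ does not fix $f(0)$.

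Evaluation at $\epsilon_1$ embeds $\Omega$ in $\C$, and $c$ becomes complex conjugation. For a field $F'$ with $F(\epsilon_1)\subset F'\subset\C$, put $\Gamma(F'):=\Gal(\Omega/\Omega\cap F')\cong\Gal(\Omega F'/F')$. This group contains $c$ when $F'\subset\R$. Every element of $F(\epsilon_1)^{\spc}$ lies in a finite tower of real fields over $F(\epsilon_1)$, in which each step $F'\subset F''$ adjoins either a real radical or all eigenvalues of a symmetric matrix. We claim that $H\subset\Gamma(F')$ implies $H\subset\Gamma(F'')$.

For a radical, $F''$ lies in a solvable Galois extension of $F'$. So $\Gamma(F'')$ contains a normal subgroup of $\Gamma(F')$ with solvable quotient, and this subgroup contains $H=[H,H]$. For a symmetric matrix, $F''/F'$ is Galois and real. So $\Gamma(F'')$ is normal in $\Gamma(F')$ and contains $c$, and therefore it contains $[H,\langle c\rangle]=H$. This proves the claim. Thus $H$ fixes $\Omega\cap F(\epsilon_1)^{\spc}$, and this field cannot contain $f(\epsilon_1)$.
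\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:class}]
Suppose that there is a spectral closed form with field of constants $F_0$. Enlarge $F_0$ so that it contains $\nu$, the entries of the $a^{(j)}$, and the entries of the last $d-2$ columns of $Y^0$. None of these depend on $\tau$ or $\xi$. Choose $\tau,\xi$ by Lemma \ref{lem:quintic}, and put $F_1:=F_0(\sqrt\tau,\xi)$. After a linear change of coordinates over $F_1$, we may assume that $\lambda$ is the first coordinate.

Almost every $n\times(d+1)$ matrix $Y$ has rows $\lambda_l(1,x_l)$, where $\lambda_l\ne0$ and $x$ is a sample in general position for which the closed form holds. Dividing the weights of this sample by $\lambda_l^2$, we obtain a solution of \eqref{eq:lev} for $Y$, with right sides $w$, whose entries lie in $F_0(Y)^{\spc}$. By Fubini's theorem, there is a real matrix $\Xi$, with entries algebraically independent over $F_1$, such that $Y^0+\epsilon\Xi$ has this property for almost every $\epsilon>0$. The quintic $\Phi$ remains irreducible over $F:=F_1(\Xi)$.

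By Lemma \ref{lem:big} and the implicit function theorem, $Y^0+\epsilon\Xi$ has a regular solution $u(\epsilon)$ that is analytic near $\epsilon=0$, with $u_1(\epsilon)=1$ and $u(0)$ proportional to $u^0$. Its entries are algebraic over $F(\epsilon)$, because they solve a system of rational equations with nonzero Jacobian. Take $l$ in the first block and $l'$ in the third, and put
\[
f:=\frac{u_{l'}-u_l}{u_{l'}+u_l}.
\]
By Lemma \ref{lem:base}, $f(0)$ is a root of $\Phi$. Since a regular solution is unique up to scaling, $f(\epsilon)\in F(\epsilon)^{\spc}$ for almost every small $\epsilon>0$. As $F$ is countable, this contradicts Lemma \ref{lem:galois}.
\end{proof}

\section{The values of the maximum likelihood estimates}\label{sec:values}

We return to the Cauchy distribution on the line, with unknown location and scale. In this section a sample may have any size and may contain ties, provided that each value accounts for less than half of the observations. The estimate is then the unique maximizer of \eqref{eq:weighted}, with the relative frequencies as weights. The next theorem shows that every symmetric eigenvalue problem over $\Q$ occurs in Cauchy estimation.

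\begin{Thm}
A real number is the maximum likelihood estimate $\hat\mu$ of some sample of rational numbers if and only if it is an eigenvalue of a symmetric matrix with rational entries.
\end{Thm}

\begin{proof}
By a theorem of Krakowski \cite{Krakowski}, the eigenvalues of rational symmetric matrices are exactly the totally real numbers. So necessity follows from Corollary \ref{cor:real}.

Conversely, let $\mu$ be totally real, with conjugates $\mu=\mu_1,\dots,\mu_m$. The corresponding embeddings identify $F:=\Q(\mu)$ with a dense subset of $\R^m$. Choose $v\in F$ whose images satisfy $v=v_1>0$ and $v_j<0$ for $j\ge2$, and are so small that the numbers $\mu_j\pm\sqrt{-v_j}$, $j\ge2$, are distinct. For $x\in\Q$ put
\[
S(x):=\Bigl(\frac{x-\mu_j}{(x-\mu_j)^2+v_j},\ \frac{(x-\mu_j)^2-v_j}{(x-\mu_j)^2+v_j}\Bigr)_{1\le j\le m}\in\R^{2m}.
\]
The denominators are conjugates of a positive number, so they do not vanish. All $S(x)$ lie in the rational structure $F^2$ of $\R^{2m}=F^2\otimes_{\Q}\R$.

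We claim that the convex cone generated by the $S(x)$ is $\R^{2m}$. Otherwise there are real $\alpha_j,\beta_j$, not all zero, such that
\[
\sum_j\frac{\alpha_j(x-\mu_j)+\beta_j((x-\mu_j)^2-v_j)}{(x-\mu_j)^2+v_j}\ge0\qquad(x\in\Q).
\]
A nonnegative rational function has no simple real pole. For $j\ge2$, the $j$th numerator therefore vanishes at both points $\mu_j\pm\sqrt{-v_j}$, and so $\alpha_j=\beta_j=0$. The first numerator changes sign unless $\alpha_1=\beta_1=0$. This proves the claim.

By Carath\'eodory's theorem, $-S(0)-S(1)-S(2)$ is a nonnegative combination of linearly independent vectors $S(x)$. The coefficients are then rational. Clearing denominators, we obtain a rational sample $x_1,\dots,x_n$ with at least three distinct values and $\sum_kS(x_k)=0$. The first two coordinates of this relation are \eqref{eq:lik} at $\theta=\mu+i\sqrt v$. The unit complex numbers $\zeta_k$ sum to zero and take at least three values, so each value has multiplicity less than $n/2$ by the triangle inequality. Hence $\hat\theta=\mu+i\sqrt v$.
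\end{proof}

\appendix
\section{Examples}

\begin{Exa}
Let $x=(-1,0,1)$. The space $\mathcal A$ is spanned by the matrix with $T_{12}=T_{23}=T_{31}=1$. We have $(B_{12},B_{23},B_{13})=(-1,-1,1/2)$ and $r=(-1/2,-2,-1/2)$. So $\mathcal M=(9-9/2)/6=3/4$ and $\hat\theta=i/\sqrt3$.
\end{Exa}

\begin{Exa}
Let $x=(-4,-1,1,4)$. The leading eigenvector has $T_{12}=T_{23}=T_{34}=T_{41}=1$ and $T_{13}=T_{24}=0$. Here $r=-(5,20,20,5)/24$ and $\sum_{j\ne k}B_{jk}^2=562/576$. The eigenvalue is $(850-562)/(8\cdot576)=1/16$, so $\hat\theta=2i$, in agreement with \cite{Ferguson}.
\end{Exa}

\begin{Exa}
In Theorem \ref{thm:sphere}, take the vertices of an equilateral triangle of side $1$, with equal weights. Then $U=0$, $g=(1,1,1)^\top/2$ and $K=(1,1,1)/\sqrt{12}$. Hence $KLK^\top=3/4$ and $\hat\sigma=1/\sqrt3$, in agreement with the formula for three points in \cite{KM}.
\end{Exa}

\end{document}
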